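# A Rigidity Criterion for Joint Localization and Tracking in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a connected sensor network that does not know its own configuration can track a moving target. The target is linear Gaussian, with spectral radius one and nondegenerate process noise. Its measurements are affine in the target state and smooth in the sensor configurations, and neighboring sensors repeatedly measure their relative configuration. Near each configuration in an open dense subset of the observable ones, a rank test gives an integer $\gamma\ge-1$ that determines the cost of localization. We prove that the minimax excess mean-square error at time $t$, relative to the Kalman filter with known configuration, has exact order $t^\gamma$ if $\gamma\ge0$ and is $O(1/t)$ if $\gamma=-1$. Bounded error is therefore achievable there if and only if $\gamma\le0$. A distributed algorithm attains the optimal order of mean-square error, with one communication round per measurement and messages whose dimension is independent of time and network size. For a constant-velocity target and three planar sensors, it asymptotically matches the distributed filter with known configuration, while every linear filter calibrated from relative measurements alone has worst-case mean-square error of order at least $t^2$.

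## I. Introduction

Sensors can fuse their measurements of a target only if they know their own positions and orientations. Atanasov, Tron, Preciado, and Pappas [1] posed the problem of estimating these configurations jointly with the state of a dynamic target. Their solution localizes the sensors from relative measurements and substitutes the result into a distributed filter. They proved that its asymptotic error can be made arbitrarily small when the target is static.

A moving target changes the problem. Relative measurements determine an orientation to within $t^{-1/2}$, while a constant-velocity target driven by noise travels a distance of order $t^{3/2}$. The product diverges, so consistent localization need not give bounded tracking error. On the other hand, a distant target is an excellent calibration object, because it exposes small disagreements between the sensors. We determine which effect prevails. The answer depends on whether a change of configuration can be disguised as a change of target coordinates.

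***Assumptions and contributions.*** We use the linear Gaussian model of [1] with an added measurement offset. We assume a connected graph, smooth observation models, positive definite noise covariances, and a target matrix of spectral radius one. Arbitrary Jordan blocks are allowed, which covers random-walk, constant-velocity, constant-acceleration, and known-rate turn models. The general results hold near *regular* configurations, which form an open dense subset of the observable ones.

- We give a necessary and sufficient condition for tracking with bounded mean-square error. When it fails, we find the exact minimax growth rate over all estimators, including centralized and nonlinear ones.
- We construct a distributed algorithm whose mean-square error has the optimal order. When $\gamma=-1$, it asymptotically matches the distributed filter with known configuration.
- We give a three-sensor example in which this algorithm has bounded error, but every linear filter calibrated only from relative measurements diverges in the worst case.

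***Related work.*** With known configurations, filters that average information pairs are stable under collective observability [3]. Qian et al. [4] prove convergence of the associated coupled Riccati equations, and we use their difference identity in Appendix A. The Jacobi localization method of [1] builds on Barooah and Hespanha [2].

Using the target to localize the sensors is an established idea. Distributed methods have been based on recursive maximum likelihood [5], belief propagation [6], and consensus [7]. The last of these lists convergence analysis and unknown orientations as future work. Cramér–Rao bounds for sensor registration are derived in [8]. To our knowledge, this literature does not characterize when the tracking error can stay bounded.

The closest mathematical precursors concern random walks. Chang et al. [9] analyze estimated loadings of a latent stochastic trend. Johansen and Tabor [10] show that an estimated trend stays cointegrated with the true one exactly when the loadings are estimated faster than $t^{-1/2}$. This anticipates our distinction between $\gamma=-1$ and $\gamma=0$. We treat all Jordan structures, where divergence becomes possible, and prove bounds for all estimators. For entirely unknown systems, outputs can be predicted with logarithmic regret [11], while state estimation incurs linear regret [12]. In our setting the parameters are identifiable, and the obstruction is the speed at which they can be learned.

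Our algorithm borrows low-frequency averaging from econometrics [13] and the elimination of local variables from bundle adjustment [14].

***Paper organization.*** Sec. II states the problem. Sec. III analyzes a distributed filter that uses estimated configurations. Sec. IV defines $\gamma$ and presents the localization algorithm. Sec. V contains the main theorem and its geometric consequences. The theorems are proved in the Appendix.

## II. Problem Formulation

Let $n$ sensors communicate over an undirected graph $G$, and let $\mathcal N_i$ be the neighbors of sensor $i$. Its configuration $x_i$ lies in a known open ball $\mathcal B\subset\mathbb R^d$. Sensor 1 fixes the reference frame, so $x_1=0$, and the unknown is $x=(x_2,\dots,x_n)$. The target state $y(t)\in\mathbb R^{d_y}$ and the measurements satisfy

$$
\begin{aligned}
y(t+1)&=Fy(t)+\eta(t), &\eta(t)&\sim\mathcal N(0,W),\\
z_i(t)&=H_i(x_i)y(t)+h_i(x_i)+v_i(t), &v_i(t)&\sim\mathcal N(0,V_i(x_i)),\\
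s_{ij}(t)&=x_j-x_i+\epsilon_{ij}(t), &\epsilon_{ij}(t)&\sim\mathcal N(0,\mathcal E_{ij}).
\end{aligned}\tag{1}
$$

There is one relative measurement $s_{ij}=-s_{ji}$ per edge and time step. The initial state $y(0)\sim\mathcal N(0,\Sigma_0)$ and all noises are independent. Each sensor knows the target model and its own measurement models. Symbols without a sensor index denote stacked quantities.

**Assumption.** The graph is connected and $\rho(F)=1$. The functions $H_i,h_i,V_i$ are smooth on $\mathbb R^d$. The matrices $W,\Sigma_0,V_i(\cdot),\mathcal E_{ij}$ are positive definite.

This assumption holds throughout. A configuration is *observable* if the pair $(F,H(x))$ is observable. No individual sensor needs to observe the target.

Let $\mu_x(t)$ be the conditional mean of $y(t)$ given all measurements up to time $t$, when $x$ is known. This is the centralized Kalman estimate. For a set $\mathcal U$ of configurations, the *cost of localization* is

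$$
R_t(\mathcal U):=\inf_{\hat y}\sup_{x\in\mathcal U}\Bigl(\mathbb E_x\|\hat y-y(t)\|^2-\mathbb E_x\|\mu_x(t)-y(t)\|^2\Bigr),\tag{2}
$$

where $\hat y$ ranges over all functions of the measurements up to time $t$. By orthogonality, the difference in (2) equals $\mathbb E_x\|\hat y-\mu_x(t)\|^2$.

**Problem (Joint Localization and Tracking).** Determine the growth of $R_t(\mathcal U)$, and construct estimators with mean-square error of optimal order using one exchange between neighbors per time step.

Our running example is the *planar scenario*. The state $y=(p,\dot p)\in\mathbb R^4$ has constant-velocity dynamics, and each sensor measures position along one axis with heading $x_i$:

$$
F=\begin{bmatrix}I_2&I_2\\0&I_2\end{bmatrix},\qquad z_i(t)=\begin{bmatrix}\cos x_i&\sin x_i\end{bmatrix}p(t)+v_i(t).\tag{3}
$$

Here $W=W_0\otimes I_2$, $\Sigma_0=I_4$, and $V_i=1$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on the model, the network, and the design parameters. They are uniform in time and in $x\in\mathcal U$.

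## III. Distributed Target Estimation

We use the filter of [1]. Fix weights $\kappa_{ij}>0$ for $j\in\mathcal N_i\cup\{i\}$ with $\sum_j\kappa_{ij}=1$. Let $\hat H_i,\hat h_i,\hat V_i$ be the model of sensor $i$ evaluated at an estimate $\hat x_i(t)\in\overline{\mathcal B}$. Starting from $\Omega_i(0)=\Sigma_0^{-1}$ and $\omega_i(0)=0$, sensor $i$ computes

$$
\begin{aligned}
\Lambda_i(t)&=\textstyle\sum_j\kappa_{ij}\Omega_j(t)+\hat H_i^\top\hat V_i^{-1}\hat H_i,\\
\hat y_i(t)&=\textstyle\Lambda_i(t)^{-1}\bigl(\sum_j\kappa_{ij}\omega_j(t)+\hat H_i^\top\hat V_i^{-1}(z_i(t)-\hat h_i)\bigr),\\
\Omega_i(t+1)&=(F\Lambda_i(t)^{-1}F^\top+W)^{-1},\qquad \omega_i(t+1)=\Omega_i(t+1)F\hat y_i(t).
\end{aligned}\tag{4}
$$

Let $y_i^*(t)$ be the output when the true configuration is used. Let $m$ be the size of the largest Jordan block of $F$ on the unit circle.

**Theorem 1.** *Let $\mathcal U$ be a compact set of observable configurations. Then $\mathbb E\|y_i^*(t)-y(t)\|^2=O(1)$. Suppose also that $\hat x(t)$ is constant on each interval $[2^r,2^{r+1})$ and that, for some $\gamma\ge-1$,*

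$$
\|\hat x(t)-x\|_{L^{16m+4}}=O(t^{-1/2}),\qquad \|(H(\hat x(t))-H(x))y(t)\|_{L^2}=O(t^{\gamma/2}).\tag{5}
$$

*Then $\mathbb E\|\hat y_i(t)-y_i^*(t)\|^2=O(t^\gamma)$ for all $i$. The same conclusions hold for the centralized Kalman filter.*

The estimates $\hat x(t)$ may depend on the target measurements. This matters because relative measurements alone generally give only $O(t^{m-1})$ in the second part of (5).

## IV. Localization from Relative and Target Measurements

Different components of the target grow at different rates. Let $\sigma_1$ be the set of eigenvalues of $F$ of modulus one, and define the real matrix $\chi=\prod_{\lambda\in\sigma_1}(F-\lambda I)$. Put

$$
U_0=\mathbb R^{d_y},\qquad U_1=\ker\chi^{d_y},\qquad U_k=\chi^{k-1}U_1.
$$

These subspaces are $F$-invariant and decreasing, with $U_{m+1}=\{0\}$. Let $\Pi_k$ be the orthogonal projector onto $U_k$. For $1\le k\le m$, the target explores $U_k$ on a scale of at least $t^{k-1/2}$.

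Write $\partial_u$ for the derivative with respect to $x$ in the direction $u$. For $1\le k\le m+1$, define

$$
N_k(x):=\{u:\ \text{there is a matrix } S \text{ with }\partial_uH(x)=H(x)S\text{ and }SF=FS\text{ on }U_k\}.
$$

A change of configuration in $N_k(x)$ can be disguised, to first order and on $U_k$, as a change of target coordinates. These spaces increase with $k$, and $N_{m+1}(x)$ contains every direction.

They are computed by linear algebra. Let $\mathcal H_i$ stack $H_iF^r$ for $0\le r\le d_y$, let $\mathcal H$ stack the $\mathcal H_i$, and put $Q=I-\mathcal H\mathcal H^\dagger$. Appendix B shows that, at observable $x$,

$$
N_k(x)=\{u:\ Q(x)\,\partial_u\mathcal H(x)\,\Pi_k=0\}.\tag{6}
$$

**Definition.** The network is *rigid at level $k$* if $\partial_uH(x)\Pi_k=0$ for all $u\in N_k(x)$. Set $\beta_0=1/2$ and $\beta_k=k$ for $k\ge1$. The *tracking exponent* is

$$
\gamma(x):=\max\bigl\{2(\beta_l-\beta_k)-1:\ 0\le k<l\le m,\ \ \partial_uH(x)\Pi_l\ne0\text{ for some }u\in N_{k+1}(x)\bigr\},\tag{7}
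$$

with $\gamma(x)=-1$ if the set is empty. An observable configuration is *regular* if $\gamma$ and all $\dim N_k$ are constant near it.

Informally, a direction in $N_{k+1}$ can be learned only to within $t^{-\beta_k}$, and this error multiplies a state of size $t^{\beta_l-1/2}$. The exponent is an integer between $-1$ and $2m-2$.

Regular configurations are open and dense among observable ones. Indeed, the dimensions of the kernels (6) are upper semicontinuous, hence locally constant on an open dense set. On that set $\gamma$ is lower semicontinuous and takes finitely many values, so the same reasoning applies to it.

The localization algorithm starts from the Jacobi iteration of [1], [2]:

$$
\bar x_i(t+1)=\Bigl(\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\Bigr)^{-1}\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\bigl(\bar x_j(t)-\bar s_{ij}(t)\bigr),\qquad i\ne1.\tag{8}
$$

Here $\bar s_{ij}$ is the running average of $s_{ij}$, $\bar x_1\equiv0$, and $\bar x(0)=0$. Each sensor compresses its target measurements into a fixed number of averages, which act as observations of common landmarks. The network fits these landmarks and the configuration together.

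**Algorithm 1 (Localization in epoch $T=2^r$, with $L$ blocks).**

1. *Initialize.* Let $x_i^{(0)}$ be the projection of $\bar x_i(T)$ onto $\overline{\mathcal B}$.
2. *Compress.* Take $L$ consecutive time blocks $I_1,\dots,I_L$ of length $b=\lfloor T/L\rfloor$, starting at $T$. Let $\zeta_i(\tau)$ stack $z_i(\tau+s)-h_i(x_i^{(0)})$ for $0\le s\le d_y$. Form a matrix $Z_i$ whose columns are the real and imaginary parts of
$$
b^{-1/2}\sum_{\tau\in I_p}\lambda^{-\tau}\zeta_i(\tau),\qquad 1\le p\le L,\quad\lambda\in\sigma_1.\tag{9}
$$
3. *Refine.* For $j=0,\dots,J:=\lceil\log_2m\rceil$, set
$$
w=T^{2^j},\qquad Z_w=Z(I+Z^\top Z/w^2)^{-1/2},\qquad\hat Y=\mathcal H(x^{(j)})^\dagger Z_w.
$$
Then put $x^{(j+1)}=x^{(j)}+u$, where $(u,X)$ minimizes
$$
\|Z_w-\mathcal H(x^{(j)})X-\partial_u\mathcal H(x^{(j)})\hat Y\|_F^2+w\|u\|^2.\tag{10}
$$
4. *Output.* For $4T\le t<8T$, let $\hat x_i(t)$ be the projection of $x_i^{(J+1)}$ onto $\overline{\mathcal B}$.

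Step 3 caps the singular values of the data at $w$, which keeps the linearization error bounded. A constant-velocity target needs two refinement steps.

The algorithm is distributed. The matrices $Z^\top Z$, $\mathcal H^\top\mathcal H$, and $\mathcal H^\top Z_w$ are sums of local terms. The $i$th term of (10) involves only $(u_i,X)$, with $u_1=0$. Sensor $i$ eliminates $u_i$, and the network adds the resulting quadratics in $X$.

An epoch thus needs $2J+3$ network sums, each taking at most $2n$ time steps on a fixed spanning tree. They finish before time $4T$ in all but finitely many epochs. Until the first epoch with $b\ge1$ that finishes in time, we use $\hat x=0$. The messages travel with those of (4) and (8), and their dimension is bounded in terms of $d$, $d_y$, and $L$. Memory does not grow with time.

**Theorem 2.** *There is $L_0$, depending only on $m$ and $d_y$, with the following property. Let $L\ge L_0$, and let $\mathcal U$ be a sufficiently small closed ball around a regular configuration with exponent $\gamma$. Then the estimates of Algorithm 1 satisfy (5).*

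The algorithm does not need to know $\mathcal U$, $\gamma$, or the spaces $N_k$.

## V. Joint Localization and Estimation

Our main result shows that the exponent attained above cannot be improved when it is nonnegative.

**Theorem 3.** *Let $\mathcal U$ be a sufficiently small closed ball around a regular configuration with exponent $\gamma$. For all large $t$,*

$$
ct^\gamma\le R_t(\mathcal U)\le Ct^\gamma\quad\text{if }\gamma\ge0,\qquad\qquad R_t(\mathcal U)\le C/t\quad\text{if }\gamma=-1.
$$

*The filter (4), combined with Algorithm 1 for $L\ge L_0$, satisfies at every sensor*

$$
\mathbb E\|\hat y_i(t)-y_i^*(t)\|^2=O(t^\gamma),\qquad\mathbb E\|\hat y_i(t)-y(t)\|^2=O(1+t^\gamma).
$$

*In particular:*

1. *Tracking with bounded mean-square error, uniformly on $\mathcal U$, is possible if and only if the network is rigid at every level $k\ge2$.*
2. *The cost $R_t(\mathcal U)$ tends to zero if and only if the network is rigid at every level $k\ge1$.*

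The criterion has a geometric form for unknown attitudes. Consider a constant-velocity target in the plane or in space, with $H_i=[B_i\ \ 0]$. The rows of $B_i$ are an orthonormal basis of the subspace that sensor $i$ sees. Suppose $x_i$ contains local coordinates for the attitude, so the possible variations are $\partial B_i=B_iA_i$, with $A_i$ skew-symmetric and $A_1=0$.

An equation $B_iS_0=B_iA_i$ has a skew-symmetric solution $A_i$ exactly when $B_iS_0B_i^\top$ is skew-symmetric. At an observable configuration, rigidity at level 2 therefore fails exactly when some $S_0\ne0$ satisfies

$$
B_1S_0=0,\qquad p^\top S_0p=0\quad\text{on the row space of every }B_i.\tag{11}
$$

In that case $S=\operatorname{diag}(S_0,S_0)$ commutes with $F$, so $\gamma=2$. Otherwise $\gamma=-1$. The configuration is regular whenever the solution space of (11) has locally constant dimension, in particular when it is zero. Three cases illustrate this.

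- **Two sensors that each see a hyperplane give $\gamma=2$.** If the normals are $\nu_1,\nu_2$, take $S_0=\nu_1\nu_2^\top$.
- **Sensors that each see a hyperplane, at least three of them distinct, give $\gamma=-1$.** A quadratic form vanishing on three hyperplanes is zero. Hence $S_0$ is skew-symmetric of rank at most one, and so vanishes.
- **In space, $\gamma=2$ whenever sensor 1 sees only one axis,** however many other sensors there are. Take the generator of rotations about that axis.

The first two cases parallel the three-view theorem of structure from motion [15], and (11) resembles the conic condition of rigidity theory [16]. Odd exponents also occur. If sensor 1 measures planar velocity and sensor 2 measures planar position with unknown heading, then $N_1=\{0\}$, $N_2=\mathbb R$, and $\gamma=1$.

Finally, we show that feeding target measurements back into localization can be necessary. Call an estimator *separated* if it is affine in the target measurements, with coefficients that are arbitrary functions of the relative measurements. The estimators of [1] are separated.

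**Theorem 4.** *In the planar scenario (3), let $n\ge2$ and let $\mathcal U$ be any ball of configurations. There is $c>0$ such that, for all large $t$, every separated estimator satisfies*

$$
\sup_{x\in\mathcal U}\mathbb E_x\|\hat y-y(t)\|^2\ge ct^2.
$$

With three pairwise nonparallel axes, Theorem 3 gives $R_t(\mathcal U)=O(1/t)$ on small balls. The divergence in that case is caused entirely by separating localization from tracking.

## VI. Conclusion

For linear Gaussian targets of spectral radius one and nondegenerate noise, a rigidity condition decides whether joint localization and tracking is possible near a regular configuration. An integer exponent gives the optimal growth of the error, and a distributed algorithm attains it.

The results do not cover exponentially unstable targets, singular process noise (including static targets), nonregular configurations, or measurements that are nonlinear in the state. We claim no matching lower bound when $\gamma=-1$, and we have not optimized $L_0$ or the dependence of the constants on the network.

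## Appendix A: Proof of Theorem 1

Stars denote quantities computed with the true configuration. The centralized filter is the one-node case of (4), so the proof covers it too.

*Information matrices.* Let $\Sigma(t)=\operatorname{Cov}y(t)$. The Jordan form gives $\|\Sigma(t)\|\le C(1+t)^{2m-1}$. Induction in (4) gives, for any configuration estimates,

$$
\Sigma(t)^{-1}\preceq\Lambda_i(t)\preceq CI.\tag{12}
$$

We claim that $\Lambda_i^*(t)\succeq cI$. By (12), it suffices to treat $t\ge\ell:=n+d_y$. Fix $\xi_0$ and put $a^2=\xi_0^\top\Lambda_i^*(t)\xi_0$. For a sensor $j$, follow a walk of length $\ell$ from $i$ that reaches $j$ within $n$ steps and then stays there. Going backward in time along the walk, apply the first line of (4) and the identity

$$
\xi^\top(F\Lambda^{-1}F^\top+W)^{-1}\xi=\min_{\xi'}\bigl\{\xi'^\top\Lambda\xi'+\|W^{-1/2}(\xi-F\xi')\|^2\bigr\}.
$$

This produces vectors $\xi_1,\dots,\xi_\ell$ with $\|\xi_s-F\xi_{s+1}\|\le Ca$ for $s<\ell$, and $\|H_j\xi_s\|\le Ca$ for $n\le s\le\ell$. Hence $\|\mathcal H_j\xi_\ell\|\le Ca$ and $\|\xi_0-F^\ell\xi_\ell\|\le Ca$. The Cayley–Hamilton theorem gives $\|\mathcal H_jF^\ell\xi_\ell\|\le C\|\mathcal H_j\xi_\ell\|$, so $\|\mathcal H_j\xi_0\|\le Ca$. This holds for all $j$, and observability proves the claim.

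*Contraction.* Let $A_i(t)$ be the block row with blocks

$$
A_{ij}(t)=\sqrt{\kappa_{ij}}\,\Lambda_i(t)^{-1/2}\Omega_j(t)F\Lambda_j(t-1)^{-1/2}.
$$

Since $F\Lambda_j(t-1)^{-1}F^\top\preceq\Omega_j(t)^{-1}$ and $\sum_j\kappa_{ij}\Omega_j\preceq\Lambda_i$, we have $\|A_i\|\le1$. For the true configuration, the claim and $W\succ0$ improve the first inequality by a factor $\theta^2<1$. Thus $\|A_i^*\|\le\theta$.

The errors $e_i=\hat y_i-y$ satisfy

$$
e_i(t)=\Lambda_i(t)^{-1}\Bigl[\sum_j\kappa_{ij}\Omega_j(t)\bigl(Fe_j(t-1)-\eta(t-1)\bigr)+\hat H_i^\top\hat V_i^{-1}\bigl(v_i(t)+r_i(t)\bigr)\Bigr],\tag{13}
$$

where $r=(H-\hat H)y+h-\hat h$, $e(-1)=0$, and $\eta(-1)=y(0)$. Therefore $g(t)=\max_i\|\Lambda_i(t)^{1/2}e_i(t)\|$ obeys, pathwise,

$$
\begin{aligned}
g(t)&\le g(t-1)+C(\|\eta(t-1)\|+\|v(t)\|+\|r(t)\|),\\
g^*(t)&\le\theta g^*(t-1)+C(\|\eta(t-1)\|+\|v(t)\|).
\end{aligned}\tag{14}
$$

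All moments of $e^*$ are thus bounded, which proves the first assertion. Also, $\|r\|\le C(1+\|y\|)$ and (12) give the crude bound $\|e(t)\|_{L^4}\le C(1+t)^{2m}$.

*Comparison.* Fix a large $t$ and let

$$
\delta=t^{-1/2}+\max_{t/2\le\tau\le t}\|\hat x(\tau)-x\|.
$$

The maximum involves at most two estimates, so $\|\delta\|_{L^{16m+4}}\le Ct^{-1/2}$. We first work on the event $\delta\le\delta_0$, for a small constant $\delta_0$.

Put $D_i=(\Lambda_i^*)^{-1/2}(\Lambda_i^*-\Lambda_i)\Lambda_i^{-1/2}$ and $D(\tau)=\max_i\|D_i(\tau)\|$. Expanding $D_i$ and using (12) gives $\|\Lambda_i^{-1/2}\|\le C(1+D)$. As in [4],

$$
\Omega_j^*-\Omega_j=\Omega_j^*F(\Lambda_j^*)^{-1}(\Lambda_j^*-\Lambda_j)\Lambda_j^{-1}F^\top\Omega_j,
$$

with the $\Lambda$ matrices evaluated one step earlier. Hence $D_i(\tau)$ is the sum of $\sum_jA_{ij}^*D_j(\tau-1)A_{ij}^\top$ and a term of norm at most $C\delta\|\Lambda_i^{-1/2}\|$. For $t/2\le\tau\le t$ this gives

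$$
D(\tau)\le\theta D(\tau-1)+C\delta(1+D(\tau)).
$$

For small $\delta_0$ the recursion contracts. Its initial value is at most polynomial in $t$ by (12), so $D(\tau)\le C\delta$ on $[2t/3,t]$. Consequently, on $[3t/4,t]$ the coefficients of (13) differ from their starred versions by at most $C\delta$.

Subtract the two error recursions and set $\Delta=\max_i\|(\Lambda_i^*)^{1/2}(e_i-e_i^*)\|$. Then

$$
\Delta(\tau)\le(\theta+C\delta_0)\Delta(\tau-1)+C\delta\bigl(\|e^*(\tau-1)\|+\|\eta(\tau-1)\|+\|v(\tau)\|\bigr)+C\|r(\tau)\|.
$$

Choose $\delta_0$ so that $\theta+C\delta_0<1$. Iterating, and using the crude bound, Hölder's inequality, and (5), we obtain $\|\Delta(t)\mathbf 1_{\delta\le\delta_0}\|_{L^2}\le Ct^{\gamma/2}$.

Finally, $\mathbb P(\delta>\delta_0)\le Ct^{-8m-2}$. Hölder's inequality gives $\|\Delta(t)\mathbf 1_{\delta>\delta_0}\|_{L^2}\le Ct^{2m}t^{-2m-1/2}\le Ct^{\gamma/2}$. ∎

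## Appendix B: Proof of Theorem 2

Choose a closed ball $\mathcal U'$ of observable configurations on which $\gamma$ and all $\dim N_k$ are constant, with $\mathcal U$ in its interior. Throughout, $T$ is large. Define the scaling matrix

$$
\Gamma=\sum_{k=0}^mT^{\beta_k}(\Pi_k-\Pi_{k+1}).
$$

Writing $\asymp$ for equality up to constant factors, we have $\|A\Gamma\|\asymp\sum_kT^{\beta_k}\|A\Pi_k\|$. Invariance of the $U_k$ gives $\|\Gamma^{-1}F\Gamma\|\le C$.

For a matrix $A$ with the row structure of $\mathcal H$, let $A_-$ and $A_+$ consist of its blocks with $r<d_y$ and $r>0$, respectively. Both $\mathcal H$ and its derivatives satisfy $A_+=A_-F$. For any such $A$ and $E=A-\mathcal H(x')S$,

$$
E_-F-E_+=\mathcal H_-(x')(FS-SF).
$$

The matrix $\mathcal H_-(x')$ is injective at observable $x'$. Thus $E\Pi_k=0$ implies $FS=SF$ on $U_k$, which proves one inclusion in (6). The other follows from $SF^r=F^rS$ on $U_k$. The identity also gives, for $x'\in\mathcal U'$,

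$$
\|(FS-SF)\Gamma\|\le C\|E\Gamma\|.\tag{15}
$$

**Lemma 1.** *We have $c\Gamma^2\preceq T\sum_{s<T}F^s(F^s)^\top\preceq C\Gamma^2$. Consequently $\Sigma(T)\succeq c\Gamma^2/T$, and $\Sigma(\tau)\preceq C\Gamma^2/T$ for $\tau\le8T$.*

*Proof.* Let $\Theta_\lambda$ be the spectral projector of $F$ at $\lambda\in\sigma_1$. For a real row vector $a$ and $1\le k\le m$, set $a_{\lambda k}=a(F/\lambda-I)^{k-1}\Theta_\lambda$. Then $\sum_\lambda\|a_{\lambda k}\|^2\asymp\|a\Pi_k\|^2$, since the two quadratic forms have the same kernel. The binomial theorem gives

$$
\lambda^{-s}aF^s\Theta_\lambda=\sum_k\binom{s}{k-1}a_{\lambda k},\qquad\sum_{r<s}\lambda^{-r}aF^r\Theta_\lambda=\sum_k\binom{s}{k}a_{\lambda k}.\tag{16}
$$

The polynomials $T^{-k}\binom{T\alpha}{k}$ converge uniformly on $[0,1]$ to the linearly independent functions $\alpha^k/k!$. Hence, for arbitrary vectors $c_0,\dots,c_m$,

$$
\frac1T\sum_{s<T}\Bigl\|\sum_k\binom{s}{k}c_k\Bigr\|^2\asymp\sum_kT^{2k}\|c_k\|^2.\tag{17}
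$$

In $\sum_{s<T}\|aF^s\|^2$, the stable modes contribute at most $C\|a\|^2$, and the term $s=0$ equals $\|a\|^2$. By (16) and (17), the sum has order $\|a\|^2+\sum_{k\ge1}T^{2k-1}\|a\Pi_k\|^2\asymp\|a\Gamma\|^2/T$. The covariance bounds follow because $W,\Sigma_0\succ0$. ∎

The iterates of Algorithm 1 need not approach $x$ faster than $T^{-1/2}$. We will show instead that they rapidly approach configurations that explain the data about as well as $x$ does. For $K\ge1$, call $(x',Y')$ a *$K$-explanation* if

$$
\begin{gathered}
\|Z-\mathcal H(x')Y'\|\le K,\qquad\|\Gamma^{-1}Y'\|\le K,\qquad Y'Y'^\top+TI\succeq K^{-2}\Gamma^2,\\
\|x'-x\|\le KT^{-1/2},\qquad\|(H(x')-H(x))\Gamma\|\le KT^{(\gamma+1)/2}.
\end{gathered}\tag{18}
$$

Define $Y$ by (9), with $y(\tau)$ in place of $\zeta_i(\tau)$. Let $\Xi$ be the least $K\ge1$ for which $(x,Y)$ is a $K$-explanation and $\|x^{(0)}-x\|\le KT^{-1/2}$.

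**Lemma 2.** *For $K\ge1$, $\mathbb P(\Xi>K)\le CK^{2d_y-L}$.*

*Proof.* By [1, Appendix B], on a connected graph the error of (8) obeys a linear recursion with spectral radius less than one, driven by the running average of the noises $\epsilon_{ij}$. Minkowski's inequality then shows that all moments of $\sqrt T\|x^{(0)}-x\|$ are bounded.

The difference $\zeta(\tau)-\mathcal H(x)y(\tau)$ is a finite moving average of Gaussian noise plus an offset of size $O(\|x^{(0)}-x\|)$. Hence all moments of $\|Z-\mathcal H(x)Y\|$ are bounded. By Lemma 1, so are those of the Gaussian matrix $\Gamma^{-1}Y$. It remains to bound the least singular value of $M=\Gamma^{-1}[Y\ \ \sqrt TI]$.

Fix a unit row vector $\xi$ and put $a=\xi\Gamma^{-1}$. If $T\|a\|^2\ge1/2$, then $\|\xi M\|^2\ge1/2$. Otherwise $\sum_{k\ge1}T^{2k}\|a\Pi_k\|^2\ge1/2$. Condition on the trajectory up to the first time of block $I_p$. The complex Gaussian variable $b^{-1/2}\sum_{\tau\in I_p}\lambda^{-\tau}ay(\tau)$ has conditional variance

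$$
\frac1b\sum_{s<b}\Bigl\|\sum_{r<s}\lambda^{-r}aF^rW^{1/2}\Bigr\|^2\ge c\sum_kb^{2k}\|a_{\lambda k}\|^2,
$$

by $W\succ0$, (16), and (17). Summing over $\lambda$ shows that some entry of $aY$ from this block has conditional variance at least $c$. Entries from earlier blocks are fixed by the conditioning. Conditioning successively on the $L$ blocks gives $\mathbb P(\|\xi M\|\le2/K)\le CK^{-L}$.

If $\|M\|\le K$ and its least singular value is below $1/K$, then $\|\xi M\|\le2/K$ at some point of a $K^{-2}$-net of the unit sphere. There is such a net with at most $(3K^2)^{d_y}$ points, and a union bound finishes the proof. ∎

On $\mathcal U'$, let $P_0$ be the orthogonal projector onto $N_1$, and let $P_k$ project onto $N_{k+1}\cap N_k^\perp$ for $1\le k\le m$. These projectors sum to $I$. By (6) and constant rank, they are smooth in the configuration and satisfy

$$
\|P_ku\|\le C\|Q\,\partial_u\mathcal H\,\Pi_k\|,\qquad k\ge1.\tag{19}
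$$

The next lemma is used in both the upper and the lower bound.

**Lemma 3.** *Let $1\le K\le T^{1/4}$ and $\|u_k\|\le KT^{-\beta_k}$ for $0\le k\le m$. Suppose that $\varphi:[0,1]\to\mathcal U'$ solves $\dot\varphi=\sum_kP_k(\varphi)u_k$, and write $x'=\varphi(0)$, $x''=\varphi(1)$. Let $\Phi$ be the value at time 1 of the solution of*

$$
\dot\Phi=-S\Phi,\qquad\Phi(0)=I,\qquad S=\mathcal H(\varphi)^\dagger\partial_{\dot\varphi}\mathcal H(\varphi).
$$

*Then*

$$
\begin{aligned}
\|x''-x'\|+\|\Phi-I\|&\le CKT^{-1/2}, &\|\Gamma^{-1}\Phi^{\pm1}\Gamma\|&\le CK^m,\\
\|(\mathcal H(x')-\mathcal H(x'')\Phi)\Gamma\|&\le CK^{m+1}, &\|(H(x'')-H(x'))\Gamma\|&\le CKT^{(\gamma+1)/2}.
\end{aligned}\tag{20}
$$

*If $(x',Y')$ is a $K$-explanation, then $(x'',\Phi Y')$ is a $CK^{m+2}$-explanation.*

*Proof.* The first bound follows from $\|\dot\varphi\|+\|S\|\le CKT^{-1/2}$. For $u\in N_{k+1}$, (6) and (7) give

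$$
\|Q\,\partial_u\mathcal H\,\Gamma\|\le CT^{\beta_k}\|u\|,\qquad\|\partial_uH\,\Gamma\|\le CT^{\beta_k+(\gamma+1)/2}\|u\|.
$$

Integrating the second inequality proves the last bound in (20). The first shows that $E:=Q\,\partial_{\dot\varphi}\mathcal H=\partial_{\dot\varphi}\mathcal H-\mathcal HS$ satisfies $\|E\Gamma\|\le CK$. By (15) and Lemma 1,

$$
\sum_{s<T}\|(SF-FS)F^s\|^2\le CK^2/T,\qquad\sum_{s<T}\|\Gamma^{-1}F^s\|^2\le C/T.
$$

Apply the Cauchy–Schwarz inequality to the identity

$$
SF^\tau=F^\tau S+\sum_{s<\tau}F^{\tau-1-s}(SF-FS)F^s.
$$

For $\tau<T$ this gives $\|\Gamma^{-1}SF^\tau\|\le\|\Gamma^{-1}F^\tau\|\|S\|+CK/T$. Using Lemma 1 again,

$$
\|\Gamma^{-1}S\Gamma\|^2\le CT\sum_{\tau<T}\|\Gamma^{-1}SF^\tau\|^2\le CK^2.
$$

To obtain bounds on $\Phi$ that are polynomial in $K$, let $\Gamma_K=\sum_kK^{-k}T^{\beta_k}(\Pi_k-\Pi_{k+1})$. Its weights increase with $k$. The $(k,l)$ block of $\Gamma_K^{-1}S\Gamma_K$ has norm at most $\|S\|$ if $l\le k$, and at most $K^{-1}\|\Gamma^{-1}S\Gamma\|$ if $l>k$. Both are bounded by $C$. Grönwall's inequality gives $\|\Gamma_K^{-1}\Phi^{\pm1}\Gamma_K\|\le C$ along the curve, and the second bound in (20) follows. The third follows by integrating $\frac{d}{d\alpha}(\mathcal H(\varphi)\Phi)=E\Phi$.

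For the final assertion, note that

$$
\Phi Y'Y'^\top\Phi^\top+TI\succeq c\,\Phi(Y'Y'^\top+TI)\Phi^\top\succeq cK^{-2m-2}\Gamma^2.
$$

The other conditions in (18) follow from (20) and the triangle inequality. ∎

**Lemma 4.** *There are $C$ and $\nu=\nu(m)$ such that the following holds whenever $K':=CK^\nu\le T^{1/4}$. If, at step $j$, a $K$-explanation $(x',Y')$ satisfies $\|x^{(j)}-x'\|\le Kw^{-1/2}$, then some $K'$-explanation $(x'',Y'')$ satisfies $\|x^{(j+1)}-x''\|\le K'/w$.*

*Proof.* Write $\lesssim$ for an inequality up to a constant times an absolute power of $K$. All configurations below are within $O(T^{-1/4})$ of $x$, and so lie in $\mathcal U'$.

Let $B=(I+Z^\top Z/w^2)^{-1/2}$, $Y_w=Y'B$, and $v=x'-x^{(j)}$. Since $\|B\|\le1$ and $\|Z_w\|\le w$, we have $\|Z_w-\mathcal H(x')Y_w\|\le K$ and $\|Y_w\|\lesssim w$. Taylor's formula gives

$$
\|Z_w-\mathcal H(x^{(j)})Y_w-\partial_v\mathcal H(x^{(j)})Y_w\|\lesssim1.
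$$

It follows that $\|\hat Y-Y_w\|\lesssim\sqrt w$, and then that the objective (10) is $\lesssim1$ at $(v,Y_w)$. The minimizer therefore has $\|u\|\lesssim w^{-1/2}$ and residual $\lesssim1$.

Put $a=u-v=x^{(j+1)}-x'$, so $\|a\|\lesssim w^{-1/2}$. Subtracting the two residuals and applying $Q(x^{(j)})$ gives $\|Q(x^{(j)})\partial_a\mathcal H(x^{(j)})\hat Y\|\lesssim1$. Replacing $\hat Y$ by $Y_w$ and $x^{(j)}$ by $x'$ changes this matrix by $\lesssim\|a\|\sqrt w+\|a\|\|v\|w\lesssim1$. Since $w\ge T$, the matrix $A=Q(x')\partial_a\mathcal H(x')$ satisfies

$$
\|AY_w\|+\sqrt T\|A\|\lesssim1.\tag{21}
$$

Next we bound $Y_w$ from below. From $Z^\top Z\preceq CY'^\top Y'+2K^2I$ and $K\le w$, we get $B^2\succeq c(I+Y'^\top Y'/w^2)^{-1}$. Hence $Y_wY_w^\top\succeq cf(Y'Y'^\top)$, where $f(s)=s/(1+s/w^2)$. The function $f$ is operator monotone, with $f(s)+T\ge f(s+T)$ and $f(s)\ge\frac12\min(s,w^2)$. Thus, for each $k$,

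$$
Y_wY_w^\top+TI\succeq cf(K^{-2}\Gamma^2)\succeq cK^{-2}\min(T^{\beta_k},w)^2\,\Pi_k.
$$

Together with (19) and (21), this gives

$$
\|P_k(x')a\|\lesssim1/\min(T^{\beta_k},w).
$$

For $k=0$ the same bound follows directly from $\|a\|\lesssim w^{-1/2}$.

Set $u_k=P_k(x')a$ if $T^{\beta_k}\le w$, and $u_k=0$ otherwise. Then $\|u_k\|\lesssim T^{-\beta_k}$ and $\|a-\sum_ku_k\|\lesssim1/w$. Apply Lemma 3 from $x'$, with $K$ replaced by a constant times a power of $K$. It yields a $K'$-explanation at $x''$. Smoothness of the projectors gives $x''=x'+\sum_ku_k+O(\|a\|^2)$, so $\|x^{(j+1)}-x''\|\lesssim1/w$. ∎

We now prove the theorem. Since $w$ is squared at each step, Lemma 4 can be iterated from $(x,Y)$. There is $K_*=C\Xi^{\nu_*}$, with $\nu_*$ depending only on $m$, such that on the event $K_*\le T^{1/4}$ the last iterate is within $K_*T^{-m}$ of a $K_*$-explanation. The final projection is then inactive. As $\|\Gamma\|=T^m$, we obtain

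$$
\sqrt T\|\hat x-x\|+T^{-(\gamma+1)/2}\|(H(\hat x)-H(x))\Gamma\|\le CK_*.
$$

On the complementary event, the projection bounds the left side by $CT^m\le CK_*^{4m}$. By Lemma 2, its moment of order $16m+4$ is therefore bounded once

$$
L>2d_y+4m\nu_*(16m+4).
$$

Lemma 1 gives $\|\Gamma^{-1}y(t)\|_{L^4}\le CT^{-1/2}$ for $4T\le t<8T$. Hölder's inequality now proves (5). ∎

## Appendix C: Proof of Theorem 3

Theorems 1 and 2 give the upper bounds. Since the $N_k$ increase, an index $l$ occurs in (7) exactly when rigidity fails at level $l$. Thus $\gamma=-1$ exactly when all levels are rigid, and $\gamma\le0$ exactly when all levels $k\ge2$ are rigid. It remains to prove the lower bound for $\gamma\ge0$.

*Two configurations.* Let $x$ be the center of $\mathcal U$, and choose $k$, $l$, and a unit vector $u$ attaining (7). Take $T=t$ and $\varepsilon=Kt^{-\beta_k}$, where $K$ is a constant chosen below and $t$ is large depending on $K$. Apply Lemma 3 from $x$, with $u_j=\varepsilon u$ for $j\le k$ and $u_j=0$ otherwise. Call the endpoint $x'$. It lies in $\mathcal U$.

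The initial velocity is $\varepsilon u$, so $\Phi=I-\varepsilon S_0+O(\varepsilon^2)$, where $S_0=\mathcal H(x)^\dagger\partial_u\mathcal H(x)$. Since $u\in N_l$, we have $\mathcal HS_0\Pi_l=\partial_u\mathcal H\,\Pi_l\ne0$. Lemma 1 gives

$$
\|(\Phi-I)y(t)\|_{L^2}\ge c\varepsilon t^{\beta_l-1/2}=cKt^{\gamma/2},\tag{22}
$$

with $c$ independent of $K$.

*The data laws are close.* Under $x$, the process $\tilde y=\Phi y$ satisfies

$$
\begin{aligned}
\tilde y(\tau+1)&=F\tilde y(\tau)+\Phi\eta(\tau)+\bigl[(\Phi F-F\Phi)y(\tau)\bigr],\\
z(\tau)&=H(x')\tilde y(\tau)+h(x')+v(\tau)+\bigl[(H(x)-H(x')\Phi)y(\tau)+h(x)-h(x')\bigr].
\end{aligned}\tag{23}
$$

By (15), (20), and Lemma 1, both bracketed terms have second moment at most $C_K/t$ for $\tau\le t$.

Compare the law of $(\tilde y,z,s)$ under $x$ with that of $(y,z,s)$ under $x'$, using the chain rule for relative entropy. All conditional laws are Gaussian with uniformly positive definite covariances. These covariances differ by at most $C_Kt^{-1/2}$. The conditional means differ by the brackets in (23) or, for $s$, by $O(\|x-x'\|)$. Each time step therefore contributes at most $C_K/t$.

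After discarding the states, the densities $\pi,\pi'$ of the measurements satisfy $\mathrm{KL}(\pi\|\pi')\le C_K$. The Bretagnolle–Huber inequality [17, Lemma 2.6] gives

$$
\int\min(\pi,\pi')\ge\tfrac12e^{-\mathrm{KL}(\pi\|\pi')}\ge\alpha_K>0.\tag{24}
$$

*The optimal estimates are far apart.* Under $x$, the error $\mu_{x'}-\tilde y$ obeys the Kalman error recursion for $x'$, with the disturbances in (23). Their second moments are bounded independently of $K$ once $t$ is large. The second line of (14) gives $\|\mu_{x'}(t)-\Phi y(t)\|_{L^2}\le C_1$, with $C_1$ independent of $K$. Likewise $\|\mu_x(t)-y(t)\|_{L^2}\le C_1$.

By (22) and $\gamma\ge0$, we can fix $K$ so that $\Delta=\mu_{x'}(t)-\mu_x(t)$ satisfies $\mathbb E_x\|\Delta\|^2\ge t^\gamma$.

The vector $\Delta$ is Gaussian. Any scalar Gaussian $X$ with $\mathbb EX^2=1$ satisfies $\mathbb P(|X|\le a)\le Ca$, whatever its mean. Apply this to the coordinate of $\Delta$ with the largest second moment. For a small constant $a>0$, we get $\mathbb P_x(\|\Delta\|\le at^{\gamma/2})\le\alpha_K/2$. By (24), every estimator satisfies

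$$
\mathbb E_x\|\hat y-\mu_x(t)\|^2+\mathbb E_{x'}\|\hat y-\mu_{x'}(t)\|^2\ge\frac12\int\|\Delta\|^2\min(\pi,\pi')\ge\frac{\alpha_Ka^2}{4}t^\gamma.\qquad∎
$$

## Appendix D: Proof of Theorem 4

Let $o(a)$ be the history of the scalar process $[\cos a\ \ \sin a]\,p(\tau)$ for $\tau\le t$. By isotropy, its law does not depend on $a$. Write a separated estimator as $\sum_i\mathcal L_i(s)z_i+c(s)$, where $\mathcal L_i(s)$ acts linearly on the history of $z_i$. Let $R$ be its worst-case mean-square error. For fixed $s$, define

$$
\psi(x,s)=\Bigl\|\sum_i\mathcal L_i(s)o(x_i)-y(t)\Bigr\|_{L^2}.
$$

The target and its measurement noises are centered, mutually independent, and independent of $s$. Hence $\mathbb E_x\psi(x,s)^2\le R$ on $\mathcal U$.

Let $x$ be the center of $\mathcal U$. For each $i\ge2$, form another configuration by adding $\varepsilon=c_0t^{-1/2}$ to $x_i$. The resulting laws of $s$ have relative entropy $O(c_0^2)$ from the law under $x$. For small $c_0$, Pinsker's inequality makes their total variation distances at most $1/(4n)$. Markov's inequality and a union bound then give one value of $s$ at which $\psi^2\le4nR$ for all $n$ configurations. Fix this value.

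For $i\ge2$, the triangle inequality gives $\|\mathcal L_i(o(x_i+\varepsilon)-o(x_i))\|_{L^2}\le4\sqrt{nR}$. Moreover,

$$
o(x_i+\varepsilon)-o(x_i)=2\sin(\varepsilon/2)\,o(x_i+\varepsilon/2+\pi/2).
$$

By isotropy, $\|\mathcal L_io(x_i)\|_{L^2}\le C\sqrt{Rt}$. Therefore $\|\mathcal L_1o(0)-y(t)\|_{L^2}\le C\sqrt{Rt}$.

The second position coordinate of $y(t)$ is independent of $o(0)$ and has variance at least $ct^3$. Thus $ct^3\le CRt$, which proves the theorem. ∎
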